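\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Dom}{\mathrm{Dom}}

\begin{document}

\title{Finiteness of Multiple Stopping Values and the Domain of a Convex $g$-Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g=g(z)$ be a deterministic convex generator with $g(0)=0$ and at most quadratic growth, and extend the $g$-expectation to all nonnegative random variables by monotone limits. We ask whether a nonnegative reward which has a finite value with one exercise right must have a finite value with several. We prove that this holds if and only if the Hausdorff distances between the successive level sets $\{g^*\le 2^n\}$ of the convex conjugate are square summable. We then show that the $g$-expectation admits a domain satisfying the standing hypotheses (H0)--(H5) of Li's multiple stopping theory if and only if, in addition, $g$ is Lipschitz. All sublinear generators qualify. For convex Lipschitz generators the answer depends on the dimension of the Brownian motion: the summability is automatic in dimensions one, two and three, and it can fail in every higher dimension.
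\end{abstract}

\textbf{Key words}: $g$-expectation, multiple optimal stopping, swing options, $\Delta_2$-condition, Lebesgue property.

\textbf{MSC-classification}: 60G40, 60H10, 46E30

\section{Introduction}

Let $\{X_t\}_{t\in[0,T]}$ be a nonnegative reward process, and let $\cS_0$ be the set of stopping times with values in $[0,T]$. A swing option allows its holder to collect the reward $d$ times, with a waiting period $\delta\ge0$ between two exercises (see \cite{CT}). If payoffs are evaluated by an expectation $\cE$, possibly a nonlinear one, the value of the option is
\begin{equation}\label{swing}
v^{(d)}=\sup\Big\{\cE\Big[\sum_{i=1}^d X_{\tau_i}\Big]:\ \tau_1,\dots,\tau_d\in\cS_0,\ \tau_{i+1}\ge\tau_i+\delta\Big\}.
\end{equation}
For a sub-additive expectation, $v^{(d)}\le d\,v^{(1)}$. A convex expectation can behave quite differently. Under $\cE[\xi]=\log E[e^\xi]$, for instance, one right may have a finite value while two rights have an infinite value. Our first question is which convex expectations have the property that $v^{(1)}<\infty$ implies $v^{(d)}<\infty$.

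This question is built into the axioms of the subject. Li \cite{Li1} carried the multiple stopping theory of \cite{KQR} over to the $\mathbb{F}$-expectations of Bayraktar and Yao \cite{BY}. Such an expectation has a domain which is closed under addition, and hypotheses (H0)--(H4) provide, among other things, dominated convergence on that domain. To work with rewards of which only the value is known to be finite, \cite{Li1} also imposes hypothesis (H5): an almost sure limit of nonnegative elements of the domain with bounded expectations stays in the domain. The only example for which (H5) is verified there is the linear expectation. Both \cite[Remark 2.7]{BY} and \cite[Remark 2.3]{Li1} point out that it can fail for a Lipschitz $g$-expectation on its usual domain $L^2$. Our second question is whether the failure is due to the choice of $L^2$ or to the generator. Which $g$-expectations satisfy (H0)--(H5) on \emph{some} domain?

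We answer both questions in the filtration of an $m$-dimensional Brownian motion, for deterministic convex generators $g=g(z)$ with $g(0)=0$ and at most quadratic growth. Unbounded rewards are evaluated by monotone limits. The convex conjugate $g^*(\theta)$ is the penalty per unit of time for using the drift $\theta$. Consider the sets of drifts
\begin{displaymath}
K_n=\{\theta\in\mathbb{R}^m: g^*(\theta)\le 2^n\},\qquad n\ge0,
\end{displaymath}
and the following condition on their Hausdorff distances:
\begin{equation}\label{sigma}
\sum_{n\ge0} d_H(K_n,K_{n+1})^2<\infty.
\end{equation}
For $d\ge2$ and $(d-1)\delta<T$, we prove that \eqref{sigma} is necessary and sufficient for $v^{(1)}<\infty$ to imply $v^{(d)}<\infty$. A domain satisfying (H0)--(H5) exists if and only if \eqref{sigma} holds and $g$ is Lipschitz. Its nonnegative elements are then exactly the nonnegative random variables with finite value. In particular every sublinear generator, such as $\kappa|z|$, gives a model of the full list of hypotheses (H0)--(H7) in \cite{Li1}.

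When $g$ is Lipschitz, the sets $K_n$ increase inside a fixed ball, and one might expect \eqref{sigma} to be automatic. This is true exactly when $m\le3$. For each $m\ge4$ we construct a convex generator with $0\le g(z)\le2|z|$ and a continuous reward with $v^{(1)}\le1$ and $v^{(2)}=\infty$. Since the generators $0$ and $2|z|$ both satisfy \eqref{sigma}, neither question is decided by the order of growth of $g$.

The closest earlier work is of two kinds. Owari \cite{Ow} attaches three spaces $M_u\subset M\subset L$ to a monotone convex functional with the Lebesgue property on $L^\infty$. Here $L$ is an Orlicz-type space, $M$ is its heart, and $M_u$ is the largest solid space to which dominated convergence extends. He shows by static examples that both inclusions can be strict, the first one even for a sublinear functional. In this language, we determine the generators in the above class for which $M=L$, and those for which $M_u=L$. On the side of backward stochastic differential equations, Hu and Tang \cite{HT} characterize the existence of a nonnegative solution for the generator $\kappa|z|$ by the local boundedness of the conditional upper expectation of the terminal value. Existence and uniqueness under moment conditions of the type $L\exp(\mu\sqrt{2\log(1+L)})$ are proved in \cite{HT}, \cite{BHT}, \cite{FH}. Generators growing like $|z||\log|z||^\lambda$ are treated in \cite{FHT}, where the exponent $\lambda=1/2$, which we meet in Example \ref{ex}, already separates different regimes. We impose no moment condition under the reference probability and study the whole set of rewards with finite value. Further results on nonlinear multiple stopping can be found in \cite{Li2}, \cite{GQY}. To our knowledge, the criterion \eqref{sigma} and the dependence on the dimension are new.

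Several of our tools are borrowed. Localization and test functions are used as in \cite{BH1}, \cite{HT}, \cite{FHT}. Deducing order continuity from a $2$-concavity inequality is a standard argument for Banach lattices (see \cite{LT}). Packing a sphere with caps is the device used in \cite{Du}, \cite{Br} to bound the entropy of convex sets from below.

Section 2 extends the $g$-expectation and reduces (H0)--(H5) to two properties. Section 3 answers the first question and Section 4 the second. Section 5 deals with the dimension. The Appendix lists the hypotheses and the known facts on bounded solutions which we use.

\section{The $g$-expectation of unbounded rewards}

Fix $T>0$. Let $W$ be an $m$-dimensional Brownian motion on $(\Omega,\cF,P)$, with augmented filtration $\mathbb{F}=\{\cF_t\}_{t\in[0,T]}$. Our standing assumption is
\begin{description}
\item[(G)] $g:\mathbb{R}^m\to\mathbb{R}$ is convex, $g(0)=0$, and $\sup_z|g(z)|/(1+|z|^2)<\infty$.
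\end{description}
For $\xi\in L^\infty(\cF_T)$, the equation
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^Tg(Z_s)ds-\int_t^TZ_s\cdot dW_s
\end{equation}
has a unique solution with $Y$ bounded, and we write $\cE_\tau[\xi]=Y_\tau$ and $\cE=\cE_0$. The properties of these operators are collected in Proposition \ref{known}.

Let $g^*(\theta)=\sup_z(\theta\cdot z-g(z))\in[0,\infty]$. Then
\begin{equation}\label{fenchel}
g(z)\ge\theta\cdot z-g^*(\theta),\quad\text{with equality if }\theta\in\partial g(z).
\end{equation}
The generator is $\kappa$-Lipschitz if and only if $\{g^*<\infty\}\subset\kappa\mathbb{B}$, where $\mathbb{B}$ is the closed unit ball. Since $g$ is convex and vanishes at $0$,
\begin{equation}\label{star}
g(\lambda z)\le\lambda g(z)\ \text{ for }0\le\lambda\le1,\qquad g(\lambda z)\ge\lambda g(z)\ \text{ for }\lambda\ge1.
\end{equation}
For a bounded progressive process $\theta$, let $P^\theta$ be the Girsanov measure under which $W^\theta=W-\int_0^\cdot\theta_sds$ is a Brownian motion. We fix $\bar\theta\in\partial g(0)$, so that $g^*(\bar\theta)=0$, and set $\bar P=P^{\bar\theta}$.

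If $\xi$ is $\cF_T$-measurable and bounded from below, possibly taking the value $+\infty$, define
\begin{displaymath}
\cE_\tau[\xi]=\lim_{n\to\infty}\uparrow\cE_\tau[\xi\wedge n],\qquad\tau\in\cS_0.
\end{displaymath}
Bounded convergence and an exchange of two suprema show that $\xi_k\uparrow\xi$ implies $\cE_\tau[\xi_k]\uparrow\cE_\tau[\xi]$. Hence Fatou's lemma holds for nonnegative variables. Monotonicity, convexity, time consistency, the zero-one law and translation invariance pass to the limit, and so does the inequality $\cE[\xi]\ge E_{\bar P}[\xi]$. Set
\begin{displaymath}
\Lambda=\{\xi\text{ bounded from below}:\cE[\xi]<\infty\},\qquad\Lambda^+=\{\xi\in\Lambda:\xi\ge0\}.
\end{displaymath}
The elements of $\Lambda$ are $\bar P$-integrable, hence a.s. finite.

\begin{lemma}\label{cont}
For $\xi\in\Lambda^+$, there is a continuous process $Y$ with $Y_\tau=\cE_\tau[\xi]$ for all $\tau\in\cS_0$. If $0\le\xi'\le\xi$ and $\cE[\xi']=\cE[\xi]$, then $\xi'=\xi$ a.s.
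\end{lemma}

\begin{proof}
Let $Y^n_t=\cE_t[\xi\wedge n]$ and $Y=\sup_nY^n$. For an integer $k>Y_0$, put $\tau_k=\inf\{t:Y_t>k\}\wedge T$. Each $Y^n$ is continuous, so $Y^n\le k$ on $[0,\tau_k]$, and thus $Y_{\tau_k}\le k$. The $Y^n$ are nonnegative $\bar P$-supermartingales increasing in $n$. The maximal inequality gives $\bar P(\tau_k<T)\le Y_0/k$, so almost surely $\tau_k=T$ for large $k$.

Letting $n\to\infty$ in $Y^n_{\sigma\wedge\tau_k}=\cE_\sigma[Y^n_{\tau_k}]$, we get $Y_{\sigma\wedge\tau_k}=\cE_\sigma[Y_{\tau_k}]$ for every $\sigma\in\cS_0$. By the optional section theorem, $Y_{\cdot\wedge\tau_k}$ is indistinguishable from a bounded solution of \eqref{bsde}. Hence $Y$ is continuous.

For the second assertion, the bounded variables $\cE_{\tau_k}[\xi']\le Y_{\tau_k}$ have the same $\cE$-expectation. They are therefore equal, and $\xi'=\xi$ on $\{\tau_k=T\}$.
\end{proof}

\begin{definition}
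A \emph{full extension} of the $g$-expectation is an $\mathbb{F}$-expectation which satisfies (H0)--(H5) and coincides with $\{\cE_t\}$ on $L^\infty(\cF_T)$.
\end{definition}

\begin{proposition}\label{red}
A full extension exists if and only if the following two conditions hold:
\begin{description}
\item[($\Delta$)] $\cE[2\xi]<\infty$ for every $\xi\in\Lambda^+$;
\item[(L)] $\cE[\eta I_{A_n}]\to0$ whenever $\eta\in\Lambda^+$ and $I_{A_n}\downarrow0$ a.s.
\end{description}
In this case $(\cE,\Lambda)$ is a full extension. Every full extension has $\Lambda^+$ as the nonnegative part of its domain and coincides with $\{\cE_t\}$ there.
\end{proposition}

\begin{proof}
Let $\cE'$ be a full extension. Applying (H5) to the sequence $\xi\wedge n$ gives $\Lambda^+\subset\Dom^+(\cE')$. If $\xi\in\Dom^+(\cE')$, monotonicity gives $\cE_t[\xi]\le\cE'_t[\xi]$, so $\xi\in\Lambda^+$. By (H1) with $A_n=\{\xi\le n\}$, we have $\cE'[\xi]=\cE[\xi]$. Consequently
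\begin{displaymath}
\cE'[\cE_t[\xi]]=\cE[\xi]=\cE'[\cE'_t[\xi]],
\end{displaymath}
and strict monotonicity yields $\cE_t[\xi]=\cE'_t[\xi]$. Now ($\Delta$) holds because the domain is closed under addition, and (L) is a special case of (H2).

Conversely, assume ($\Delta$) and (L). Convexity gives $\cE[\xi+\eta]\le\frac12\cE[2\xi]+\frac12\cE[2\eta]$. Together with translation by constants, this shows that $\Lambda$ is closed under addition. The other requirements on the domain, including (H4), are immediate. By the properties listed above and Lemma \ref{cont}, $(\cE,\Lambda)$ is an $\mathbb{F}$-expectation satisfying (H3). Hypothesis (H0) follows from $\cE[nI_A]\ge n\bar P(A)$, (H1) from monotone convergence, and (H5) from Fatou's lemma. For (H2), let $\xi,\eta\in\Lambda^+$ and $0<\varepsilon<1$. Then
\begin{displaymath}
\cE[\xi]\le\cE[\xi+\eta I_{A_n}]\le(1-\varepsilon)\cE\Big[\frac{\xi}{1-\varepsilon}\Big]+\varepsilon\cE\Big[\frac\eta\varepsilon I_{A_n}\Big].
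\end{displaymath}
The last term tends to $0$ by ($\Delta$) and (L). The function $\lambda\mapsto\cE[\lambda\xi]$ is finite and convex on $[0,\infty)$, hence continuous at $1$. Letting $\varepsilon\downarrow0$ gives (H2).
\end{proof}

\section{Finiteness of the multiple stopping value}

The sets $K_n=\{g^*\le2^n\}$ are compact and convex, contain $\bar\theta$, and increase with $n$. Write
\begin{displaymath}
s_n(z)=\max_{\theta\in K_n}\theta\cdot z,\qquad h_n=d_H(K_n,K_{n+1})=\max_{|e|=1}\big(s_{n+1}(e)-s_n(e)\big).
\end{displaymath}
By \eqref{fenchel},
\begin{equation}\label{lower}
g(z)\ge s_n(z)-2^n.
\end{equation}

\begin{theorem}\label{A}
Assume (G). Fix $d\ge2$ and $\delta\ge0$ with $(d-1)\delta<T$. The following are equivalent:
\begin{description}
\item[(a)] $\sum_nh_n^2<\infty$;
\item[(b)] there is a constant $C\ge0$ such that $\cE_t[2\xi]\le6\,\cE_t[\xi]+C$ for all $\xi\ge0$ and $t\in[0,T]$;
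\item[(c)] condition ($\Delta$) holds;
\item[(d)] every nonnegative progressive process $X$ with $v^{(1)}<\infty$ has $v^{(d)}<\infty$.
\end{description}
If these conditions fail, there is a nonnegative continuous adapted process $X$ with $\cE[\sup_tX_t]\le1$ and $v^{(d)}=\infty$.
\end{theorem}

We need one lemma for each direction. The first bounds the penalty of a subgradient.

\begin{lemma}\label{psi}
If $\sum_nh_n^2<\infty$, there is a continuous integrable function $\psi:[0,\infty)\to[0,\infty)$ such that
\begin{displaymath}
g^*(\theta)\le x+\psi(x)|z|^2\qquad\text{for all }x\ge2,\ z\in\mathbb{R}^m,\ \theta\in\partial g(z).
\end{displaymath}
\end{lemma}

\begin{proof}
Define
\begin{displaymath}
\psi(x)=\sum_{n\ge0}2^{1-n}(h_n+h_{n+1})^2\,(2-2^{-n-2}x)^+.
\end{displaymath}
The series converges uniformly, and $\int_0^\infty\psi=16\sum_n(h_n+h_{n+1})^2<\infty$.

Let $c=g^*(\theta)$, which is finite. We may assume $c>x$. Choose $n\ge0$ with $2^{n+1}<c\le2^{n+2}$. Since $\theta\in K_{n+2}$, \eqref{fenchel} and \eqref{lower} give
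\begin{displaymath}
s_{n+2}(z)-c\ge\theta\cdot z-c=g(z)\ge s_n(z)-2^n.
\end{displaymath}
Thus $c/2\le c-2^n\le(h_n+h_{n+1})|z|$. Squaring and using $c>2^{n+1}$, we obtain
\begin{displaymath}
c\le2^{1-n}(h_n+h_{n+1})^2|z|^2.
\end{displaymath}
As $x<2^{n+2}$, the right-hand side is at most $\psi(x)|z|^2$.
\end{proof}

The second lemma builds a reward from a sequence of double-or-nothing bets. Under a suitable drift, each bet is favourable at a rate which we may take as large as we like, provided that the bet lasts a time of order at most $h_n^2$. Divergence of the series lets these bets fill a time interval of fixed length.

\begin{lemma}\label{bets}
Suppose that $\sum_nh_n^2=\infty$, and let $0\le s<u\le T$ and $M>0$. There is a nonnegative $\xi\in L^\infty(\cF_u)$ with $\cE_s[\xi]=1$ and $\cE_s[2\xi]\ge M$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of the bets.} All $h_n$ are positive. Indeed, $g^*$ is continuous on any segment joining $\bar\theta$ to a point of $\{g^*<\infty\}$. So $K_n=K_{n+1}$ would force $\{g^*<\infty\}=K_n$, and the series would converge.

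Let $e_n$ be a unit vector with $s_{n+1}(e_n)-s_n(e_n)=h_n$. We claim that
\begin{equation}\label{large}
r\ge2^{n+2}/h_n\ \text{ and }\ \theta\in\partial g(re_n)\quad\Longrightarrow\quad g^*(\theta)>2^n.
\end{equation}
Otherwise $\theta\in K_n$ and $g(re_n)\le r\theta\cdot e_n\le s_n(re_n)$. But \eqref{lower} with $n+1$ in place of $n$ gives $g(re_n)\ge s_n(re_n)+rh_n-2^{n+1}>s_n(re_n)$.

Fix $l\in\mathbb{N}$. Since the series diverges, we can find $N$ and numbers $\gamma_0,\dots,\gamma_{N-1}$ with
\begin{displaymath}
0<\gamma_j\le\min\{2^{-l},\,4^{-l-2}h_{j+l}^2\},\qquad\sum_{j<N}\gamma_j=\frac{u-s}2.
\end{displaymath}
Put $\sigma_j=2^j/\sqrt{\gamma_j}$ and $z_j=\sigma_je_{j+l}$. Choose $\vartheta_j\in\partial g(z_j)$ and set $\mu_j=g^*(\vartheta_j)$. As $\sigma_j\ge2^{j+l+2}/h_{j+l}$, \eqref{large} shows that $\mu_j>2^{j+l}$. Hence
\begin{equation}\label{xj}
x_j:=2^j\mu_j/\sigma_j^2\ge2^l\gamma_j,\qquad 0<2^l\gamma_j\le1.
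\end{equation}

\emph{Step 2: the reward.} Let $Y=1$ on $[0,s]$, and start stage $0$ at time $s$. Stage $j$ begins with $Y=2^j$. During this stage,
\begin{displaymath}
dY_t=-g(z_j)dt+z_j\cdot dW_t,
\end{displaymath}
until $Y$ reaches $0$ or $2^{j+1}$. In the second case the next stage begins. The process is frozen as soon as it reaches $0$ or $2^N$, and at time $u$ at the latest. Let $(Z_t,\theta_t)=(z_j,\vartheta_j)$ during stage $j$, and $(Z_t,\theta_t)=(0,\bar\theta)$ at all other times.

The pair $(Y,Z)$ solves \eqref{bsde} with $\xi=Y_u\in[0,2^N]$, so $\cE_s[\xi]=1$. By \eqref{fenchel},
\begin{displaymath}
dY_t=g^*(\theta_t)dt+Z_t\cdot dW^\theta_t.
\end{displaymath}
Thus $Y$ and $\theta$ are determined by the increments of $W^\theta$ after $s$, and are independent of $\cF_s$ under $P^\theta$. Moreover $E^\theta[\xi-\int_s^Tg^*(\theta_t)dt]=1$. Proposition \ref{known}(3) now gives
\begin{equation}\label{gain}
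\cE_s[2\xi]\ge E^\theta\Big[2\xi-\int_s^Tg^*(\theta_t)dt\Big]\ge E^\theta[\xi]\ge2^NP^\theta(\xi=2^N).
\end{equation}

\emph{Step 3: the probability of winning all the bets in time.} Consider independent Brownian motions with drifts $\mu_j$ and volatilities $\sigma_j$, started at $0$, and let $\zeta_j$ be their exit times from $(-2^j,2^j)$. By the strong Markov property, $P^\theta(\xi=2^N)$ is the probability that all $N$ of them exit upwards and that $\sum_j\zeta_j\le u-s$.

Without drift, the exit side is symmetric and independent of the exit time. The drift multiplies their joint law by $\exp(\pm x_j-\mu_j^2\zeta_j/(2\sigma_j^2))$. So they remain independent, and the upward exit has probability $p_j=\frac12(1+\tanh x_j)$. Wald's identity gives $E[\zeta_j]=2^j\mu_j^{-1}\tanh x_j\le\gamma_j$. By Markov's inequality, $\sum_j\zeta_j\le u-s$ with probability at least $1/2$.

For $0\le x\le1$ we have $1+\tanh x=e^x/\cosh x\ge e^{x-x^2/2}\ge e^{x/2}$. Combining this with \eqref{xj} and \eqref{gain},
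\begin{displaymath}
\cE_s[2\xi]\ge\frac12\prod_{j<N}(1+\tanh x_j)\ge\frac12\exp\big(2^{l-2}(u-s)\big).
\end{displaymath}
It remains to take $l$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
(a)$\Rightarrow$(b): Let $1\le\lambda\le6$ and $\theta\in\partial g(\lambda z)$. By \eqref{fenchel} and Lemma \ref{psi}, for every $x\ge2$,
\begin{equation}\label{defect}
g(\lambda z)-\lambda g(z)\le(\lambda-1)g^*(\theta)\le5x+180\,\psi(x)|z|^2.
\end{equation}
Choose $a\ge2$ with $1080\,T\int_a^\infty\psi\le1$. For $y\ge0$, put $x(y)=a+y/(3T)$, and define $\Psi$ by
\begin{displaymath}
\Psi(0)=5aT,\qquad\Psi'(y)=2+1080\,T\int_{x(y)}^\infty\psi(r)dr.
\end{displaymath}
Then $\Psi$ is of class $C^2$, and
\begin{displaymath}
2\le\Psi'\le3,\qquad\Psi''(y)=-360\,\psi(x(y)),\qquad\Psi(y)\ge5aT+2y\ge5T\,x(y).
\end{displaymath}

By monotone convergence, it suffices to treat a bounded $\xi\ge0$. Let $(Y,Z)$ solve \eqref{bsde}, and set
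\begin{displaymath}
U_t=(2-t/T)\Psi(Y_t),\qquad\lambda_t=(2-t/T)\Psi'(Y_t)\in[2,6].
\end{displaymath}
It\^o's formula gives $dU_t=-\alpha_tdt+\lambda_tZ_t\cdot dW_t$, where
\begin{align*}
\alpha_t&=\lambda_tg(Z_t)+\frac{\Psi(Y_t)}T-\frac12\Big(2-\frac tT\Big)\Psi''(Y_t)|Z_t|^2\\
&\ge\lambda_tg(Z_t)+5x(Y_t)+180\,\psi(x(Y_t))|Z_t|^2\ \ge\ g(\lambda_tZ_t),
\end{align*}
the last step being \eqref{defect}. By Proposition \ref{known}(2),
\begin{displaymath}
\cE_t[2\xi]\le\cE_t[\Psi(\xi)]\le U_t\le10aT+6\,\cE_t[\xi].
\end{displaymath}

(b)$\Rightarrow$(c) and (d): The first implication is clear. Iterating (b), we find $C_d$ such that $\cE[d\xi]\le C_d(1+\cE[\xi])$ for all $\xi\ge0$. By convexity,
\begin{displaymath}
\cE\Big[\sum_{i=1}^dX_{\tau_i}\Big]\le\frac1d\sum_{i=1}^d\cE[d\,X_{\tau_i}]\le C_d(1+v^{(1)}).
\end{displaymath}

Now suppose that (a) fails. Let $u=(T-(d-1)\delta)/2$ and $s=u/2$. Take a partition $\{A_k\}_{k\ge1}\subset\cF_s$ of $\Omega$ into events of positive probability. Let $\xi_k$ be given by Lemma \ref{bets} with $M=M_k:=k/\bar P(A_k)$, and put $\xi=\sum_k\xi_kI_{A_k}$. The zero-one law gives $\cE_s[\xi]=1$, so $\cE[\xi]=1$. On the other hand, for every $k$,
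\begin{displaymath}
\cE[2\xi]=\cE[\cE_s[2\xi]]\ge\cE[M_kI_{A_k}]\ge k.
\end{displaymath}
Thus (c) fails. The process $X_t=\xi\min\{1,(t/u-1)^+\}$ is continuous and adapted, and $\sup_tX_t=\xi$. Exercising at the times $2u+(i-1)\delta$, $i=1,\dots,d$, pays $d\xi$. Hence $v^{(1)}\le1$ and $v^{(d)}=\infty$, so (d) fails as well.
\end{proof}

\begin{example}\label{ex}
(1) If $g$ is sublinear, then $g^*$ takes only the values $0$ and $\infty$, and all $h_n$ vanish.

(2) If $g(z)=|z|^q$ with $1<q\le2$, the $K_n$ are balls whose radii grow geometrically, so (a) fails.

(3) Let $g^*(\theta)=\exp(|\theta|^p)-1$ with $p\ge1$, so that $g(z)\sim|z|(\log|z|)^{1/p}$ as $|z|\to\infty$. The ball $K_n$ has radius $(\log(1+2^n))^{1/p}$, and $h_n$ is of order $n^{1/p-1}$. Therefore (a) holds if and only if $p>2$.
\end{example}

\section{The generators admitting a full extension}

Example \ref{ex}(3) shows that ($\Delta$) allows some superlinear growth. Condition (L) then rules it out.

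\begin{theorem}\label{B}
Assume (G). The $g$-expectation has a full extension if and only if $g$ is Lipschitz and $\sum_nh_n^2<\infty$.
\end{theorem}

The sufficiency rests on the next inequality. Its constant does not depend on $N$.

\begin{lemma}\label{concave}
Assume (G), and let $g$ be $\kappa$-Lipschitz. For bounded nonnegative $\xi_1,\dots,\xi_N$,
\begin{displaymath}
\Big(\sum_{k=1}^N\cE[\xi_k]^2\Big)^{1/2}\le\cE\Big[e^{\kappa^2T/2}\Big(\sum_{k=1}^N\xi_k^2\Big)^{1/2}\Big].
\end{displaymath}
\end{lemma}

\begin{proof}
By bounded convergence, we may assume that $\xi_k\ge\varepsilon>0$. Let $(Y^k,Z^k)$ be the corresponding solutions of \eqref{bsde}, and set
\begin{displaymath}
R=\Big(\sum_k(Y^k)^2\Big)^{1/2},\quad w_k=\frac{Y^k}R,\quad V=\sum_kw_kZ^k,\quad\rho=\Big(\sum_k|Z^k-w_kV|^2\Big)^{1/2}.
\end{displaymath}
Then $0<w_k\le1$, $\sum_kw_k^2=1$ and $\rho^2=\sum_k|Z^k|^2-|V|^2$. By It\^o's formula,
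\begin{displaymath}
dR=-\Big(\sum_kw_kg(Z^k)-\frac{\rho^2}{2R}\Big)dt+V\cdot dW.
\end{displaymath}
The Lipschitz property and \eqref{star} give $g(Z^k)\le w_kg(V)+\kappa|Z^k-w_kV|$. By the Cauchy--Schwarz inequality,
\begin{displaymath}
\sum_kw_kg(Z^k)-\frac{\rho^2}{2R}\le g(V)+\kappa\rho-\frac{\rho^2}{2R}\le g(V)+\frac{\kappa^2}2R.
\end{displaymath}
Hence $U_t=e^{\kappa^2t/2}R_t$ satisfies $dU_t=-\alpha_tdt+e^{\kappa^2t/2}V_t\cdot dW_t$ with
\begin{displaymath}
\alpha_t\le e^{\kappa^2t/2}g(V_t)\le g(e^{\kappa^2t/2}V_t),
\end{displaymath}
where we used \eqref{star} again. Proposition \ref{known}(2) yields $U_0\le\cE[U_T]$, which is the assertion.
\end{proof}

For the necessity, we use two very different drifts to choose, almost with certainty, between receiving a payment now and postponing it. At a high level of reward the penalty for this choice is negligible, so the payment can be postponed for as long as we wish.

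\begin{lemma}\label{postpone}
Assume (G) and $\sum_nh_n^2<\infty$, and suppose that $g$ is not Lipschitz. Then there are $\eta\ge0$ and events $A_k$ with $I_{A_k}\downarrow0$ a.s., such that $\cE[\eta]\le1$ and $\cE[\eta I_{A_k}]\ge1/2$ for all $k$.
\end{lemma}

\begin{proof}
Let $C$ be the constant in Theorem \ref{A}(b), and fix times $0=t_0<u_0<t_1<u_1<\dots<T$. Starting from $y_0=1$, we construct numbers $y_k$ and events $B_k$, $G_k$.

Given $y_k$, put $\varepsilon_k=2^{-k-2}/(6y_k+C)$. The set $\{g^*<\infty\}$ is unbounded, so it contains two points $\theta,\theta'$ so far apart that the event
\begin{displaymath}
B_k=\Big\{\Big(\frac{W_{t_{k+1}}-W_{u_k}}{t_{k+1}-u_k}-\frac{\theta+\theta'}2\Big)\cdot(\theta-\theta')>0\Big\}
\end{displaymath}
satisfies $P^\theta(B_k)=P^{\theta'}(B_k^c)\ge1-\varepsilon_k/2$. Choose $y_{k+1}\ge2y_k$ with $T\max\{g^*(\theta),g^*(\theta')\}\le\varepsilon_ky_{k+1}/2$. By Proposition \ref{known}(3),
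\begin{equation}\label{choice}
\cE_{u_k}[y_{k+1}I_B]\ge(1-\varepsilon_k)y_{k+1}\qquad\text{for }B=B_k\text{ and }B=B_k^c.
\end{equation}
Next let $G_k=\{W^1_{u_k}-W^1_{t_k}>x\}$, where $W^1$ is the first coordinate of $W$, and write $\zeta=y_{k+1}I_{G_k}$. By Proposition \ref{known}(1) and (4), $\cE_{t_k}[\zeta]$ is a constant which depends continuously on $x$, with limits $y_{k+1}$ and $0$ as $x\to\mp\infty$. We choose $x$ so that
\begin{equation}\label{lottery}
\cE_{t_k}[y_{k+1}I_{G_k}]=y_k.
\end{equation}
This completes the construction.

Since $\zeta=\frac1{1+\varepsilon_k}(1-\varepsilon_k)\zeta+\frac{\varepsilon_k}{1+\varepsilon_k}2\zeta$, convexity and Theorem \ref{A}(b) give
\begin{displaymath}
\cE_{t_k}[(1-\varepsilon_k)\zeta]\ge(1+\varepsilon_k)y_k-\varepsilon_k(6y_k+C)\ge y_k-2^{-k-2}.
\end{displaymath}
With \eqref{choice}, time consistency and the zero-one law, this implies
\begin{equation}\label{loss}
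\cE_{t_k}[y_{k+1}I_{G_k\cap B}]\ge y_k-2^{-k-2}\qquad\text{for }B=B_k\text{ and }B=B_k^c.
\end{equation}

Define $A_0=\Omega$ and
\begin{displaymath}
A_{k+1}=A_k\cap G_k\cap B_k^c,\qquad D_k=A_k\cap G_k\cap B_k,\qquad\eta=\sum_{k\ge0}y_{k+1}I_{D_k}.
\end{displaymath}
The events $D_k$ are disjoint. The variable $\eta_k=\sum_{j<k}y_{j+1}I_{D_j}+y_kI_{A_k}$ is $\cF_{t_k}$-measurable, and
\begin{displaymath}
\eta_{k+1}=\sum_{j<k}y_{j+1}I_{D_j}+y_{k+1}I_{A_k\cap G_k}.
\end{displaymath}
By \eqref{lottery}, $\cE_{t_k}[\eta_{k+1}]=\eta_k$, so $\cE[\eta_k]=1$ for all $k$. It follows that $\bar P(A_k)\le1/y_k\to0$ and, by monotone convergence, that $\cE[\eta]\le1$.

Finally, \eqref{loss} shows that both $\cE[y_{k+1}I_{A_{k+1}}]$ and $\cE[y_{k+1}I_{D_k}]$ are at least $\cE[y_kI_{A_k}]-2^{-k-2}$. By induction,
\begin{displaymath}
\cE[\eta I_{A_k}]\ge\cE[y_{k+1}I_{D_k}]\ge1-\sum_{j=0}^k2^{-j-2}\ge\frac12.
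\end{displaymath}
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
If a full extension exists, then ($\Delta$) and (L) hold by Proposition \ref{red}. Theorem \ref{A} gives $\sum_nh_n^2<\infty$, and Lemma \ref{postpone} shows that $g$ must be Lipschitz.

Conversely, let $g$ be $\kappa$-Lipschitz with $\sum_nh_n^2<\infty$. Then ($\Delta$) holds, and only (L) remains. Suppose that $\eta\in\Lambda^+$, $I_{A_n}\downarrow0$ and $\cE[\eta I_{A_n}]>c>0$ for all $n$. By monotone convergence, we can choose $n_1<n_2<\cdots$ such that
\begin{displaymath}
\xi_k=(\eta\wedge n_{k+1})I_{A_{n_k}\setminus A_{n_{k+1}}}
\end{displaymath}
satisfies $\cE[\xi_k]>c$. These variables have disjoint supports, so $(\sum_k\xi_k^2)^{1/2}\le\eta$. Lemma \ref{concave} gives $c\sqrt N\le\cE[e^{\kappa^2T/2}\eta]$ for every $N$. The right-hand side is finite by ($\Delta$), which is a contradiction.
\end{proof}

The sublinear case is the drift ambiguity model of Chen and Epstein \cite{CE}. There, a finite upper expectation already implies uniform integrability over the priors.

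\begin{corollary}\label{sub}
Let $K\subset\mathbb{R}^m$ be nonempty, compact and convex, let $g(z)=\max_{\theta\in K}\theta\cdot z$, and let $\mathcal{P}$ be the set of measures $P^\theta$ with $\theta$ progressive and $K$-valued. Then $(\cE,\Lambda)$ satisfies (H0)--(H7). If $\xi\ge0$ and $\sup_{Q\in\mathcal{P}}E_Q[\xi]<\infty$, then this supremum is attained, and
\begin{displaymath}
\lim_{n\to\infty}\sup_{Q\in\mathcal{P}}E_Q[\xi I_{\{\xi>n\}}]=0.
\end{displaymath}
\end{corollary}

\begin{proof}
For bounded $\xi$, we have $\cE_\tau[\xi]=\operatorname{ess\,sup}_{Q\in\mathcal{P}}E_Q[\xi|\cF_\tau]$, and the densities of $\mathcal{P}$ form a weakly compact subset of $L^1(P)$ (see \cite{CE}). The formula extends to all $\xi\ge0$ by monotone convergence, and it implies (H6) and (H7). Since $g$ is Lipschitz and all $h_n$ vanish, Theorem \ref{B} and Proposition \ref{red} give (H0)--(H5) and (L). The displayed limit is a case of (L). It shows that $Q\mapsto E_Q[\xi]$ is a uniform limit on $\mathcal{P}$ of the weakly continuous functions $Q\mapsto E_Q[\xi\wedge n]$. Hence it attains its maximum.
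\end{proof}

\begin{remark}
Under (H0)--(H7), Theorem 2.16 of \cite{Li1} provides an optimal stopping time for every admissible family $\{X(\tau),\tau\in\cS_0\}$ such that $\tau\mapsto\cE[X(\tau)]$ is bounded and continuous along monotone sequences of stopping times. Corollary \ref{sub} makes this theorem applicable to drift ambiguity with no further moment condition, and it supplies an optimal prior as well.

Some care is needed with Lemma 2.1 of \cite{Li1}, which deduces from (H5) that the essential supremum of a family with bounded expectations lies in the domain. Its proof requires the family to be upward directed. Under the linear expectation, the variables $I_{A_n}/P(A_n)$ with disjoint $A_n$ show that this restriction is needed. The single stopping theorem just quoted uses only the directed case.
\end{remark}

\section{Lipschitz generators and the dimension of the Brownian motion}

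We now examine whether the Lipschitz property implies the summability condition.

\begin{theorem}\label{C}
\begin{description}
\item[(i)] If $g$ satisfies (G) and is Lipschitz, then $\sum_nh_n^{(m+1)/2}<\infty$. In particular, $\sum_nh_n^2<\infty$ when $m\le3$.
\item[(ii)] If $m\ge4$, there is a convex $2$-Lipschitz generator with $0\le g(z)\le2|z|$ and $\sum_nh_n^2=\infty$.
\end{description}
\end{theorem}

\begin{proof}
(i) Let $\kappa>0$ be a Lipschitz constant and put $R=2\kappa$. Then $K_n\subset\kappa\mathbb{B}$ and $h_n\le R$. Choose a unit vector $e$ and $p\in K_{n+1}$ with $p\cdot e=s_n(e)+h_n$. The set
\begin{displaymath}
\{x\in p+R\mathbb{B}:x\cdot e>s_n(e)+R\}
\end{displaymath}
is a cap of height $h_n$, and it lies in $(K_{n+1}+R\mathbb{B})\setminus(K_n+R\mathbb{B})$. Its base has radius $(2Rh_n-h_n^2)^{1/2}\ge(Rh_n)^{1/2}$. Comparing with the inscribed cone, we see that its volume is at least $c_mR^{(m-1)/2}h_n^{(m+1)/2}$, where $c_m>0$ depends only on $m$. The caps obtained for different $n$ are disjoint subsets of $3\kappa\mathbb{B}$, so their volumes are summable. If $m\le3$, then $(m+1)/2\le2$, and the second assertion follows because $h_n\le R$.

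(ii) Put $R_i=2-1/(i+1)$ for $i\ge0$, and $\varepsilon_i=R_i-R_{i-1}=1/(i(i+1))$ for $i\ge1$. Let $E_i$ be a maximal set of unit vectors with mutual distances at least $\sqrt{2\varepsilon_i}$. It is finite, and distinct $e,e'\in E_i$ satisfy $e\cdot e'\le1-\varepsilon_i$. By maximality, the balls of radius $\sqrt{2\varepsilon_i}$ around its points cover the unit sphere. Hence, for some $c>0$,
\begin{displaymath}
\#E_i\ge c\,\varepsilon_i^{-(m-1)/2}\ge c\,\varepsilon_i^{-3/2}.
\end{displaymath}

List the points of $R_1E_1$, then those of $R_2E_2$, and so on, as $\theta_1,\theta_2,\dots$. If $\theta_k\in R_iE_i$, set $b_k=\varepsilon_i$ and $\nu_k=\theta_k/R_i$. An earlier point $\theta_j$ on the same sphere satisfies $\theta_j\cdot\nu_k\le R_i(1-\varepsilon_i)\le R_{i-1}$. A point on an earlier sphere has norm at most $R_{i-1}$. Therefore
\begin{equation}\label{sep}
\theta_j\cdot\nu_k\le|\theta_k|-b_k\quad\text{for }j<k,\qquad\sum_kb_k^2\ge c\sum_i\varepsilon_i^{1/2}=\infty.
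\end{equation}
Choose integers $0\le n_1<n_2<\cdots$ such that $a_k=2^{n_k+1}$ satisfies $a_{k+1}\ge2a_k/b_k$, and define
\begin{displaymath}
g(z)=\sup_{k\ge1}\,(\theta_k\cdot z-a_k)^+.
\end{displaymath}
This function is convex and $2$-Lipschitz, and $0\le g(z)\le2|z|$.

Fix $k$. Since $g^*(\theta_k)\le a_k$, we have $\theta_k\in K_{n_k+1}$, and so $s_{n_k+1}(\nu_k)\ge|\theta_k|$. Now evaluate $g$ at $r\nu_k$, where $r=a_k/b_k$. The $k$-th term in the supremum equals $r(|\theta_k|-b_k)$. The earlier terms are no larger, by \eqref{sep}. The later terms vanish, because $a_j\ge2r$ for $j>k$. Thus $g(r\nu_k)=r(|\theta_k|-b_k)$, and \eqref{lower} gives
\begin{displaymath}
s_{n_k}(\nu_k)\le\frac{g(r\nu_k)+a_k/2}r=|\theta_k|-\frac{b_k}2.
\end{displaymath}
Hence $h_{n_k}\ge b_k/2$, and $\sum_nh_n^2=\infty$ by \eqref{sep}.
\end{proof}

Theorems \ref{A}, \ref{B} and \ref{C} together give the following statement.

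\begin{corollary}
Let $d\ge2$ and $\delta\ge0$ with $(d-1)\delta<T$.
\begin{description}
\item[(i)] Suppose that $m\le3$ and that $g$ satisfies (G). A full extension exists if and only if $g$ is Lipschitz. In that case $v^{(1)}<\infty$ implies $v^{(d)}<\infty$ for every nonnegative progressive reward.
\item[(ii)] Suppose that $m\ge4$. There is a Lipschitz generator satisfying (G) whose $g$-expectation satisfies (H0)--(H5) on no domain, and under which some nonnegative continuous adapted reward has $v^{(1)}\le1$ and $v^{(d)}=\infty$.
\end{description}
\end{corollary}

\appendix
\section{Appendix}

The following definition and hypotheses are those of \cite{BY} and \cite{Li1}. Relations between random variables are understood almost surely.

\begin{definition}
A domain is a set $\Dom\subset L^0(\cF_T)$ which contains $0$ and $1$, is closed under addition and under multiplication by indicators, and contains $\xi$ whenever $0\le\xi\le\eta\in\Dom$. An $\mathbb{F}$-expectation is a family of maps $\cE_t:\Dom\to\Dom\cap L^0(\cF_t)$, $t\in[0,T]$, with these properties:
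\begin{description}
\item[Monotonicity:] $\xi\le\eta$ implies $\cE_t[\xi]\le\cE_t[\eta]$. It is strict: $0\le\xi\le\eta$ and $\cE_0[\xi]=\cE_0[\eta]$ imply $\xi=\eta$.
\item[Time consistency:] $\cE_s[\cE_t[\xi]]=\cE_s[\xi]$ for $s\le t$.
\item[Zero-one law:] $\cE_t[\xi I_A]=\cE_t[\xi]I_A$ for $A\in\cF_t$.
\item[Translation invariance:] $\cE_t[\xi+\eta]=\cE_t[\xi]+\eta$ for $\cF_t$-measurable $\eta\in\Dom$.
\end{description}
\end{definition}

Let $\Dom^+$ be the set of nonnegative elements of $\Dom$. In the hypotheses below, $\xi,\eta,\xi_n\in\Dom^+$ and $\tau\in\cS_0$.
\begin{description}
\item[(H0)] $\cE[nI_A]\to\infty$ if $P(A)>0$.
\item[(H1)] $\cE[\xi I_{A_n}]\uparrow\cE[\xi]$ if $I_{A_n}\uparrow1$.
\item[(H2)] $\cE[\xi+\eta I_{A_n}]\downarrow\cE[\xi]$ if $I_{A_n}\downarrow0$.
\item[(H3)] The right limit of $t\mapsto\cE_t[\xi]$ along dyadic times, evaluated at $\tau$, belongs to $\Dom^+$.
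\item[(H4)] $\Dom$ contains all real constants, and hence $L^\infty(\cF_T)$.
\item[(H5)] If $\xi_n\to\zeta\in L^0(\cF_T)$ and $\liminf_n\cE[\xi_n]<\infty$, then $\zeta\in\Dom^+$.
\item[(H6)] $\cE_\tau[\xi+\eta]\le\cE_\tau[\xi]+\cE_\tau[\eta]$.
\item[(H7)] $\cE_\tau[\lambda\xi]=\lambda\cE_\tau[\xi]$ for $\lambda\ge0$.
\end{description}
A family $\{X(\tau),\tau\in\cS_0\}$ is admissible if each $X(\tau)$ is an $\cF_\tau$-measurable element of $\Dom^+$, and $X(\tau)=X(\sigma)$ on $\{\tau=\sigma\}$.

We use the following standard facts on bounded solutions (see \cite{Ko}, \cite{BH2}, \cite{BE}).

\begin{proposition}\label{known}
Assume (G). For $\xi\in L^\infty(\cF_T)$, equation \eqref{bsde} has a unique solution with $Y$ bounded. The process $Y$ is continuous, and $\int Z\cdot dW$ is a BMO martingale. Moreover:
\begin{description}
\item[(1)] The operators $\cE_\tau$ on $L^\infty(\cF_T)$ have the properties of an $\mathbb{F}$-expectation at all stopping times. They are convex, and continuous under bounded a.s. convergence.
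\item[(2)] Let $U$ be bounded, with $dU_t=-\alpha_tdt+V_t\cdot dW_t$ and $\int V\cdot dW$ in BMO. If $\alpha\ge g(V)$, then $U_t\ge\cE_t[U_T]$. If $\alpha\le g(V)$, then $U_t\le\cE_t[U_T]$.
\item[(3)] If $\theta$ is progressive, and $\theta$ and $g^*(\theta)$ are bounded, then $Y_t-\int_0^tg^*(\theta_s)ds$ is a $P^\theta$-supermartingale. In particular,
\begin{displaymath}
\cE_t[\xi]\ge E^\theta\Big[\xi-\int_t^Tg^*(\theta_s)ds\,\Big|\,\cF_t\Big].
\end{displaymath}
\item[(4)] If $\xi$ depends only on the increments of $W$ after time $t$, then $\cE_t[\xi]$ is constant.
\end{description}
\end{proposition}

No differentiability of $g$ is needed here. Assumption (G) implies $|g(z)-g(z')|\le C(1+|z|+|z'|)|z-z'|$, so the usual linearization of the difference of two equations has a BMO kernel. Girsanov's theorem and the reverse H\"older inequality \cite{Ka} then give comparison, strict monotonicity and continuity. Assertion (3) follows from \eqref{fenchel}, and (4) from uniqueness.

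\end{document}
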